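\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\def\RB{\mathbb R}
\def\EB{\mathbb E}
\def\XM{\mathcal X}
\def\HM{\mathcal H}
\def\tr{\mathrm{tr}}
\def\nnz{\mathrm{nnz}}
\def\diag{\mathrm{diag}}

\title{Optimal Sketch Sizes for Generalized Matrix Approximation\\ in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized matrix approximation asks for the $c\times r$ core $X$ that minimizes $\|A-MXN\|$. In the Frobenius norm, a two-sided sketch of size $O(c/\epsilon)\times O(r/\epsilon)$ gives a $(1+\epsilon)$-optimal core. We prove that the same sizes suffice in the nuclear norm and in every Schatten $p$-norm with $1\le p<2$, although such a sketch can shrink the objective by a polynomial factor. The sizes are optimal for oblivious sketches, and they give an algorithm that runs in input-sparsity time. We also show that $p=2$ is the exact threshold. For $n\times n$ inputs and high accuracy, the optimal exponent of $n$ in the sketch size is $1-3/p$ if $p>2$ is an even integer, and $1-2/p$ for every other $p>2$.
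\end{abstract}

\section{Introduction}

CUR decomposition, the modified Nystr\"om method and single-pass SVD first choose a column space and a row space, and then fit a small core between them. The fitting step is the generalized matrix approximation problem
\begin{equation}\label{eq:gma}
\min_{X}\|A-MXN\|_p ,
\end{equation}
where $A\in\RB^{m\times n}$, $M\in\RB^{m\times c}$, $N\in\RB^{r\times n}$, and $\|\cdot\|_p$ is the Schatten $p$-norm. Its sketched version, with $S\in\RB^{s_c\times m}$ and $T\in\RB^{s_r\times n}$, is
\begin{equation}\label{eq:sk}
\min_{X}\|S(A-MXN)T^T\|_p .
\end{equation}

For $p=2$, problem \eqref{eq:gma} has a closed form, even under a rank constraint \cite{FT}. Following \cite{WZZ,BWZ}, Ye, Ye and Zhang \cite{YYZ} proved that $s_c=O(c/\epsilon)$ and $s_r=O(r/\epsilon)$ give relative error $1+\epsilon$. Instance-dependent refinements appear in \cite{YWZZ}.

Much less is known in other norms. Sou and Rantzer \cite{SR} treat the spectral norm without sketching, and Kacham and Woodruff \cite{KW} accelerate the one-sided case by Krylov iteration. Wang, Li and Lim \cite{WLL} give an iterative method for any Schatten norm that works on the full matrices. Sketched regression in Schatten norms has been studied when $N=I$ \cite{CNW,CI}. In that case $M^\dagger A$ is optimal in all these norms at once. For the two-sided problem with $p\ne2$, we know of no $(1+\epsilon)$ guarantee with sketch sizes independent of $m$ and $n$.

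There are two obstacles. First, the optimal core depends on the norm, and on the part of $A$ that is orthogonal to both subspaces. For $A=\left(\begin{smallmatrix}0&1\\1&\pm1\end{smallmatrix}\right)$ and $M=N^T=e_1$, the Frobenius core $X=0$ has nuclear error $\sqrt5$, whereas $X=\mp1$ has error $2$. Second, small sketches cannot preserve the nuclear norm \cite{LNW,LW17}. For example, independent Gaussian sketches with $s$ rows reduce $\|I_n\|_1=n$ to $O(\sqrt{sn})$.

We prove that \eqref{eq:sk} nevertheless has nearly the right minimizer for all $1\le p<2$, at the Frobenius sketch sizes. We then determine the cost of two-sided sketching for $p>2$. Table~\ref{tb} compares the bounds.

\begin{table}[h]
\centering
\caption{Sketch sizes for relative error $1+\epsilon$, with $p$ fixed. In the last two rows $m=n$, the parameters $c,r,\epsilon$ are fixed, $\epsilon$ is small, and the $o(1)$ vanishes as $\epsilon\to0$.}
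\label{tb}
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Norm & Constraint on $X$ & $s_c,\ s_r$\\ \hline
\cite{BWZ} & $p=2$ & rank & $O(c/\epsilon^2),\ O(r/\epsilon^2)$\\ \hline
\cite{YYZ} & $p=2$ & none & $O(c/\epsilon),\ O(r/\epsilon)$\\ \hline
Theorems \ref{thm:main}, \ref{thm:lower} & $1\le p<2$ & none & $\Theta(c/\epsilon),\ \Theta(r/\epsilon)$\\ \hline
Theorem \ref{thm:main} & $1\le p<2$ & arbitrary & $O(c/\epsilon^2),\ O(r/\epsilon^2)$\\ \hline
Theorem \ref{thm:large} & $p=4,6,8,\dots$ & none & $\Theta(n^{1-3/p})$\\ \hline
Theorem \ref{thm:large} & other $p\in(2,\infty]$ & none & $n^{1-2/p-o(1)}$\\ \hline
\end{tabular}
\end{table}

The proof compares differences of objective values. Any two residuals differ by a matrix of rank at most $c$, so the large bias of the sketch almost cancels. What remains is linear in $S^TS-I$. For $p>1$ we absorb this term by strong convexity. The nuclear norm is not strongly convex, and for it we use an integral identity along a moving $c$-dimensional subspace (Lemma~\ref{lem:nuclear}).

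Several ingredients have precedents. Regularized spectral approximation was used for Schatten-norm low-rank approximation in \cite{LW20}. Our estimator for even $p$ adapts the cycle estimator of \cite{LNW}. A separation between even and non-even $p$ is known for estimating the norm itself in a stream \cite{LW16}.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the spectral norm (Euclidean for vectors), $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. A feasible point is \emph{$(1+\epsilon)$-optimal} if its objective is at most $1+\epsilon$ times the infimum. Throughout, $0<\epsilon<1$. The letter $C$ denotes a constant that may change between occurrences. It is absolute except in Section~\ref{sec:large} and the appendix.

For $t>0$ put
\[
\HM_t(R)=R(R^TR+t^2I)^{-1}R^T,\qquad d_t(R)=\tr\,\HM_t(R).
\]
For $1\le p<2$ let $d\mu=\frac p\pi\sin(\frac{\pi p}2)\,t^{p-1}dt$ on $(0,\infty)$. Scalar integration gives
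\begin{equation}\label{eq:int}
\int\log\det(I+t^{-2}R^TR)\,d\mu=\|R\|_p^p,\qquad
\int\HM_t(R)\,d\mu=\frac p2(RR^T)^{p/2}.
\end{equation}
In particular $\int d_t(R)\,d\mu\le\|R\|_p^p$. We also have $d_t(R)\le\|R\|_p^p/t^p$.

\subsection{Sketching Matrices}

We use a moment form of approximate matrix multiplication in terms of stable rank \cite{CNW}.

\begin{definition}
Let $0<\eta\le1$. A random matrix $S$ is an \emph{$\eta$-sketch} if $\Gamma=S^TS-I$ has mean zero and, for every fixed $Y$ with $\|Y\|\le1$ and $d=\|Y\|_F^2$,
\begin{align}
\EB\|Y^T\Gamma Y\|^2&\le\eta d+\eta^2d^2,\label{eq:S1}\\
\EB\big(\|Y^T\Gamma Y\|^2-\eta d\big)_+&\le\eta\qquad\text{if $Y^TY=I$ and $d\le1/\eta$.}\label{eq:S2}
\end{align}
\end{definition}

Applying \eqref{eq:S1} to an orthonormal basis for the span of two columns, and summing over pairs of columns, gives
\begin{equation}\label{eq:amm}
\EB\|Y^T\Gamma Z\|_F^2\le6\eta\|Y\|_F^2\|Z\|_F^2\qquad\text{for all fixed $Y,Z$.}
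\end{equation}

\begin{lemma}\label{lem:sk}
A matrix with $s\ge C/\eta$ rows and independent $\mathcal N(0,1/s)$ entries is an $\eta$-sketch. So is a sparse embedding (CountSketch) matrix with $s\ge2/\eta^3$ rows.
\end{lemma}
\begin{proof}
For $s$ Gaussian samples with covariance $K$, the sample covariance $\hat K$ satisfies $\EB\|\hat K-K\|^2\le C(\|K\|\tr K/s+(\tr K/s)^2)$ \cite{KL}. This gives \eqref{eq:S1}. If $Y^TY=I$, the singular values of $SY$ are within $(\sqrt d+u)/\sqrt s$ of $1$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}. For $d\le s$ this implies $\|Y^T\Gamma Y\|^2\le C(d+u^2+u^4)/s$, and integration gives \eqref{eq:S2}. For a sparse embedding, both conditions follow from $\EB\|Y^T\Gamma Y\|_F^2\le2d^2/s$ \cite{CW,W}.
\end{proof}

\section{Main Result}

The main theorem is stated for general $\eta$-sketches and allows a constraint on the core.

\begin{theorem}\label{thm:main}
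Let $1\le p<2$, and restrict $X$ in \eqref{eq:gma} and \eqref{eq:sk} to a nonempty set $\XM\subseteq\RB^{c\times r}$. Choose $\kappa$ by any of the following rules that applies:
\begin{enumerate}
\item[(i)] $\kappa=1$, if $p=1$ and $\XM=\RB^{c\times r}$;
\item[(ii)] $\kappa=1/(p-1)$, if $p>1$ and $\XM$ is convex;
\item[(iii)] $\kappa=1/\epsilon$, for arbitrary $\XM$.
\end{enumerate}
There is an absolute constant $C$ with the following property. If $S$ is an $\frac{\epsilon}{C\kappa c}$-sketch and $T$ is an independent $\frac{\epsilon}{C\kappa r}$-sketch, then with probability at least $0.98$ every $(1+\epsilon/C)$-optimal solution of \eqref{eq:sk} is $(1+\epsilon)$-optimal for \eqref{eq:gma}.
\end{theorem}

By Lemma~\ref{lem:sk}, Gaussian sketches with $O(c/\epsilon)$ and $O(r/\epsilon)$ rows therefore solve the unconstrained problem for each fixed $p\in[1,2)$. The remaining theorems concern the unconstrained problem.

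\begin{theorem}\label{thm:time}
Fix $1\le p<2$. With probability at least $0.96$, a $(1+\epsilon)$-optimal core can be computed in one pass over $A$ and
\[
O\big(m+n+\nnz(A)+\nnz(M)+\nnz(N)\big)+\mathrm{poly}(c,r,1/\epsilon)
\]
arithmetic operations. The sketch of $A$ has size $O(c/\epsilon)\times O(r/\epsilon)$ and does not depend on $M$ or $N$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} with sparse embeddings, and then to the resulting problem with Gaussian matrices and accuracy $\epsilon/C$. Only the first step touches the input. The final problem minimizes a norm over an affine space of small matrices. Its Frobenius solution is optimal within a factor $\mathrm{poly}(c,r,1/\epsilon)$. Started there, projected subgradient descent reaches the required relative accuracy in polynomially many steps.
\end{proof}

In the next two theorems, a \emph{decoder} is any procedure that computes $X$ from $(M,N,S,T,SAT^T)$. It \emph{succeeds} if on every input its output is $(1+\epsilon)$-optimal with probability at least $2/3$. The first bound is inherited from vector least squares, and its proof follows the statistical argument of \cite{PW}.

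\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $m\ge c/\epsilon$ and $n\ge r/\epsilon$. If $S,T$ are drawn independently of $A,M,N$ and some decoder succeeds, then $s_c=\Omega(c/\epsilon)$ and $s_r=\Omega(r/\epsilon)$.
\end{theorem}
\begin{proof}
Condition on $S,T$. We may assume that $S$ has $s=s_c\le m$ orthonormal rows. Let $M$ be uniformly random with orthonormal columns, $N=[I_r,0]$, and $A=(Mx+w)e_1^T$, where $x\sim\mathcal N(0,\frac msI)$ and $w\sim\mathcal N(0,I)$ are independent. If $X$ is $(1+\epsilon)$-optimal, then $\|Xe_1-x-M^Tw\|^2\le3\epsilon\|w\|^2$. Hence $\|Xe_1-x\|^2\le C(\epsilon m+c)\le C\epsilon m$ with probability at least $1/2$.

Given $M$ and $S(Mx+w)$, the vector $x$ is Gaussian with inverse covariance $\frac smI+M^TS^TSM$. With probability at least $0.9$ this matrix has trace at most $11cs/m$. In that case $x$ has variance at least $m/(22s)$ in at least $c/2$ independent directions. So any decoder has $\|Xe_1-x\|^2\ge cm/(Cs)$ with probability at least $0.8$. Therefore $s=\Omega(c/\epsilon)$. Transposition gives the bound on $s_r$.
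\end{proof}

Above $p=2$, no sketch size independent of $n$ is possible, even if the sketch is tailored to $M$ and $N$.

\begin{theorem}\label{thm:large}
Fix $2<p\le\infty$ and $c,r\ge1$, and let $m=n$. Let $s(n,\epsilon)$ be the least $s$ for which some decoder succeeds with random $S,T\in\RB^{s\times n}$ that may depend on $M,N$ but not on $A$.
\begin{enumerate}
\item[(a)] If $p$ is an even integer, then $s(n,\epsilon)=\Theta(n^{1-3/p})$ for every sufficiently small fixed $\epsilon$.
\item[(b)] Otherwise $s(n,\epsilon)=O(n^{1-2/p})$ for every fixed $\epsilon$. Moreover, for each $\beta<1-2/p$ there is an $\epsilon>0$ with $s(n,\epsilon)=\Omega(n^\beta)$.
\end{enumerate}
\end{theorem}

\section{Proof of Main Theorem}

It is enough to sketch one side at a time.

\begin{proposition}\label{prop:one}
In the setting of Theorem~\ref{thm:main}, let $S$ be an $\eta$-sketch with $\eta\le\epsilon/(C_0\kappa c)$, where $C_0$ is a large absolute constant. With probability at least $0.99$, every $(1+\epsilon/C_0)$-optimal solution of $\min_{X\in\XM}\|S(A-MXN)\|_p$ is $(1+\epsilon)$-optimal for \eqref{eq:gma}.
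\end{proposition}

To deduce Theorem~\ref{thm:main} with $C=C_0^3$, apply the proposition to $S$. Then condition on $S$ and apply it to $T$ and the transpose of the problem $(SA,SM,N)$, with accuracy $\epsilon/C_0$.

\subsection{Setup}

Let $U$ be an orthonormal basis of the range of $M$. By decreasing $c$ we may assume that $U$ has $c$ columns. Put $\nu=c\eta$, which is below a small absolute constant, and $D=(I-UU^T)A$. A \emph{residual} is an element of the closure of $\{A-MXN:X\in\XM\}$. Every residual has the form
\[
R=UZ+D,\qquad R^TR=Z^TZ+D^TD.
\]
Let $R_*$ be a residual of least norm. If $R_*=0$, then $D=0$, and the proposition holds whenever $SU$ is injective. This has probability at least $0.99$ by \eqref{eq:S1}. Otherwise scale so that $\|R_*\|_p=1$. Then $\|D\|_p\le1$. For a residual $R$ write
\[
\Delta=R-R_*,\qquad e=\|R\|_p^p-1 .
\]

\paragraph{A normal form for case (i).}
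Let $V$ be an orthonormal basis of the row space of $N$. By optimality there is a subgradient $W_*$ with $\|W_*\|\le1$, $\tr(R_*W_*^T)=\|R_*\|_1$ and $U^TW_*V=0$. The contraction $W_*$ is the upper left block of an orthogonal matrix $\hat W$ of order $m+n$.

Pad all residuals with zeros to this order, and multiply them on the right by $\hat W^T$. Pad $U$ with zero rows, and replace $S$ by $\diag(S,I)$, which is again an $\eta$-sketch. Neither objective changes. A square matrix whose trace equals its nuclear norm is symmetric positive semidefinite. So in case (i) we may assume that
\begin{equation}\label{eq:normal}
R_*=\Sigma\succeq0,\qquad \Delta=UU^T\Delta,\qquad\Delta U=0 .
\end{equation}
In this case define $\Psi_t=\psi_t(\Sigma)$, where $\psi_t(a)=\frac2\pi\arctan(t/a)$ and $\psi_t(0)=1$.

\paragraph{The good event.}
In case (i), let $U_t$ be an orthonormal basis of the range of $[U,\Psi_tU]$. In the other cases let $U_t=U$. Define
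\[
Y_t=D(D^TD+t^2I)^{-1/2},\qquad B_t=[U,Y_t].
\]
These matrices depend on neither $R$ nor $S$, and $\|B_t\|\le1$. Put $\chi(y)=\min(y,y^2)$ and
\[
\xi_t=\|U_t^T\Gamma U_t\|^2,\qquad
\zeta_t=\|U_t^T\Gamma Y_t\|_F^2+c\,\chi(\|Y_t^T\Gamma Y_t\|).
\]
Let $\tau=(C_1\eta)^{1/p}$ for a large absolute constant $C_1$. With probability at least $0.99$,
\begin{equation}\label{eq:good}
\|B_\tau^T\Gamma B_\tau\|\le\tfrac12,\qquad\|U^T\Gamma U\|^2\le C\nu,\qquad
\int\zeta_t\,d\mu\le C\nu,\qquad\|SR_*\|_p^p\le C,
\end{equation}
and, in case (i),
\begin{equation}\label{eq:good2}
\int_0^\infty(\xi_t-2\nu)_+\big(d_t(R_*)+\min(c,4/t^2)\big)\,dt\le C\nu .
\end{equation}
Each bound follows from Markov's inequality. The first two use \eqref{eq:S1} and $\eta\|B_\tau\|_F^2\le\nu+1/C_1$. For the third, $\EB\chi(y)\le\min(\EB y^2,(\EB y^2)^{1/2})$, so \eqref{eq:S1} and \eqref{eq:amm} give $\EB\zeta_t\le C\nu\,d_t(D)$. The fourth uses the concavity of $K\mapsto\tr K^{p/2}$. By \eqref{eq:S2}, the left side of \eqref{eq:good2} has expectation at most $\eta(\pi/2+4\sqrt c)$.

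We work on this event from now on. The rest of the argument is deterministic and holds for all residuals at once.

\subsection{Cancellation of the Bias}

\begin{lemma}\label{lem:lin}
Let $\ell(R)=\int\tr\big(\Gamma(\HM_t(R)-\HM_t(R_*))\big)d\mu$. Every residual satisfies
\[
\|SR\|_p^p-\|SR_*\|_p^p\ge e+\ell(R)-C\nu(1+e).
\]
\end{lemma}
\begin{proof}
Fix $t$. The $(c+n)\times n$ matrix
\[
Q=\begin{pmatrix}Q_1\\Q_2\end{pmatrix}
=\begin{pmatrix}Z\\(D^TD+t^2I)^{1/2}\end{pmatrix}(R^TR+t^2I)^{-1/2}
\]
has orthonormal columns, and
\begin{equation}\label{eq:Q}
R(R^TR+t^2I)^{-1/2}=B_tQ,\qquad\|Q_1\|_F^2\le\min(c,d_t(R)).
\end{equation}
Let $E=Q^TB_t^T\Gamma B_tQ$, and define $Q_*,E_*$ in the same way from $R_*$. With $g(x)=x-\log(1+x)$,
\begin{equation}\label{eq:logdet}
\log\frac{\det(R^TS^TSR+t^2I)}{\det(R^TR+t^2I)}=\log\det(I+E)=\tr(\Gamma\HM_t(R))-\tr\,g(E).
\end{equation}

The matrices $E$ and $E_*$ are compressions of $B_t^T\Gamma B_t$ to two subspaces of codimension $c$. Let $E_\cap$ be the compression to their intersection, which has codimension at most $c$ in each. The function $g$ vanishes at $0$ and increases away from $0$ on both sides. Apply Cauchy interlacing separately to the positive and negative eigenvalues. This gives $\tr\,g(E_\cap)\le\tr\,g(E_*)$ and
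\begin{equation}\label{eq:inter}
\tr\,g(E)-\tr\,g(E_*)\le\tr\,g(E)-\tr\,g(E_\cap)\le{\sum}'g(\lambda),
\end{equation}
where $\sum'$ runs over at most $2c$ eigenvalues of $E$.

For $t\ge\tau$, the matrix $B_t$ is $B_\tau$ times a contraction, so $\|E\|\le1/2$. For $t<\tau$,
\[
R^TS^TSR+t^2I\succeq\frac{t^2}{\tau^2}(R^TS^TSR+\tau^2I)\succeq\frac{t^2}{2\tau^2}(R^TR+t^2I),
\]
so $1+\lambda\ge t^2/(2\tau^2)$. Since $g(x)\le\chi(|x|)$ for $x\ge-1/2$, every eigenvalue of $E$ satisfies
\[
g(\lambda)\le\chi(|\lambda|)+\mathbf 1_{t<\tau}\log(2\tau^2/t^2).
\]
Now write $E=E'+Q_2^TY_t^T\Gamma Y_tQ_2$, so that
\[
\|E'\|_F\le\|U^T\Gamma U\|\,\|Q_1\|_F+2\|U^T\Gamma Y_t\|_F .
\]
Weyl's inequality and $\chi(x+y)\le4x^2+4\chi(y)$ give
\[
{\sum}'g(\lambda)\le C(\nu\,d_t(R)+\zeta_t)+2c\,\mathbf 1_{t<\tau}\log(2\tau^2/t^2).
\]
The $\mu$-integral of the right side is at most $C\nu(1+e)+Cc\tau^p\le C\nu(1+e)$. Subtract \eqref{eq:logdet} for $R_*$ from \eqref{eq:logdet} for $R$, and integrate using \eqref{eq:int} and \eqref{eq:inter}.
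\end{proof}

We will bound $\ell(R)$ with the following estimate.

\begin{lemma}\label{lem:bil}
Let $G=U_tG_1+Y_tG_2$ and $H=U_tH_1+Y_tH_2$, where the four coefficient matrices have spectral norm at most $8$ and $H_2$ has rank at most $2c$. Put $h^2=\|H_1\|_F^2+\|H_2\|_F^2$. For $0<\gamma\le1$,
\[
|\tr(G^T\Gamma H)|\le\gamma h^2+\frac C\gamma\big(\xi_t\|G_1\|_F^2+\zeta_t\big).
\]
\end{lemma}
\begin{proof}
With $y=\|Y_t^T\Gamma Y_t\|$, expansion gives
\[
|\tr(G^T\Gamma H)|\le\big(\xi_t^{1/2}\|G_1\|_F+16\|U_t^T\Gamma Y_t\|_F\big)h+8y\|H_2\|_1 .
\]
Use $\|H_2\|_1\le\sqrt{2c}\,h$ if $y\le1$, and $\|H_2\|_1\le16c$ if $y>1$. The claim follows from the arithmetic-geometric mean inequality.
\end{proof}

\subsection{The Linear Term in Cases (ii) and (iii)}

\begin{lemma}\label{lem:convex}
In case (ii), $|\ell(R)|\le e/2+C\kappa\nu(1+e)$. In case (iii), $|\ell(R)|\le C\sqrt\nu(1+e)$.
\end{lemma}
\begin{proof}
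Let $\Phi_t=QQ^T-Q_*Q_*^T$. It has norm at most $1$ and rank at most $2c$. By \eqref{eq:Q},
\[
\HM_t(R)-\HM_t(R_*)=B_t\Phi_tB_t^T,\qquad\Phi_t=QQ^T\Phi_t+\Phi_tQ_*Q_*^T .
\]
So the integrand of $\ell(R)$ equals $\tr(G^T\Gamma H)$ for $G=B_t(QQ^T+Q_*Q_*^T)$ and $H=B_t\Phi_t$. Here $\|G_1\|_F^2\le2d_t(R)+2d_t(R_*)$ and $\xi_t\le C\nu$. Lemma~\ref{lem:bil} gives
\begin{equation}\label{eq:ell}
|\ell(R)|\le\gamma\int\|\Phi_t\|_F^2\,d\mu+\frac{C\nu}\gamma(1+e).
\end{equation}

The isometry $(z,w)\mapsto(Uz+Y_tw,\ t(D^TD+t^2I)^{-1/2}w)$ sends $Q$ to $\binom R{tI}(R^TR+t^2I)^{-1/2}$, and likewise for $Q_*$. The projection onto the orthogonal complement of the range of $\binom{R_*}{tI}$ has upper left block $t^2(R_*R_*^T+t^2I)^{-1}$. It maps $\binom R{tI}$ and $\binom\Delta0$ to the same matrix. Hence
\begin{equation}\label{eq:Phi}
\|\Phi_t\|_F^2=2\|(I-Q_*Q_*^T)Q\|_F^2
=2\big\|t(R_*R_*^T+t^2I)^{-1/2}\Delta(R^TR+t^2I)^{-1/2}\big\|_F^2 .
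\end{equation}
Substituting $\Delta=R-R_*$ bounds this by $4d_t(R)+4d_t(R_*)$. Taking $\gamma=\sqrt\nu$ in \eqref{eq:ell} proves case (iii).

For case (ii), write $\hat R=\left(\begin{smallmatrix}0&R\\R^T&0\end{smallmatrix}\right)$. Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $\hat R_*$ and $\hat R$, and let $w_{ij}=(u_i^Tv_j)^2$. Then $(u_i^T\hat\Delta v_j)^2=w_{ij}(a_i-b_j)^2$. The matrix on the right of \eqref{eq:Phi} is a block of $t(\hat R_*^2+t^2I)^{-1/2}\hat\Delta(\hat R^2+t^2I)^{-1/2}$. Summing over pairs with $a_i\ne b_j$, we get
\begin{align*}
\int\|\Phi_t\|_F^2\,d\mu
&\le2\sum w_{ij}\int\frac{(a_i-b_j)^2}{\max(a_i^2,b_j^2)+t^2}\,d\mu
=p\sum w_{ij}(a_i-b_j)^2\max(|a_i|,|b_j|)^{p-2}\\
&\le\frac2{p-1}\sum w_{ij}\Big(|b_j|^p-|a_i|^p-p\,\mathrm{sgn}(a_i)|a_i|^{p-1}(b_j-a_i)\Big).
\end{align*}
The last step is Taylor's formula for $|x|^p$. The last sum equals $2(e-\langle\nabla,\Delta\rangle)$, where $\nabla$ is the gradient of $\|\cdot\|_p^p$ at $R_*$. The residuals form a convex set, so $\langle\nabla,\Delta\rangle\ge0$. The integral is thus at most $4e/(p-1)$. Take $\gamma=(p-1)/8$ in \eqref{eq:ell}.
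\end{proof}

\subsection{The Linear Term for the Nuclear Norm}

The bound for case (ii) degenerates at $p=1$. The relation $\Delta U=0$ in \eqref{eq:normal} takes the place of strong convexity.

\begin{lemma}\label{lem:nuclear}
In case (i), every residual with $e\le1$ satisfies $|\ell(R)|\le e/2+C\nu$.
\end{lemma}
\begin{proof}
Take a polar decomposition $R=\Omega W$ with $\Omega\succeq0$ and $W$ orthogonal. By \eqref{eq:int}, $2\ell(R)=\tr(\Gamma(\Omega-\Sigma))$. Put $J=I-W^T$, so that $J\Omega=\Omega-R^T$. Direct substitution gives
\begin{equation}\label{eq:alg}
\Omega-\Sigma=\Delta^T+J\Omega,\qquad
\Xi:=\Sigma J+J\Omega=\Delta W^T-\Delta^T,\qquad
\Delta-\Delta^T=J\Omega-\Omega J^T .
\end{equation}
By \eqref{eq:normal}, $\tr\Delta=0$. Hence $\tr(J\Omega J^T)=2\tr\Omega-2\tr R=2e$. Define
\[
K_t=t(\Omega^2+t^2I)^{-1/2},\qquad G_t=\Omega(\Omega^2+t^2I)^{-1/2},\qquad L_t=JG_t .
\]
Then
\begin{equation}\label{eq:L}
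\|L_t\|\le2,\qquad\int_0^\infty\|L_t\|_F^2\,dt=\frac\pi2\tr(J\Omega J^T)=\pi e .
\end{equation}

Let $P_t$ be the orthogonal projection onto the range of $\Psi_tU$, and let $F_t=(I-P_t)\Psi_t$. Note that $F_t\Delta=0$. A dot denotes $d/dt$. Put $\Lambda_t=\dot\Psi_t\Psi_t^{-1}$. If $\theta=\arctan(t/a)$, then $\psi_t(a)\le\sin\theta$ and $t\dot\psi_t(a)/\psi_t(a)=\sin\theta\cos\theta/\theta\le\cos\theta$. So the following inequalities hold between commuting matrices:
\begin{equation}\label{eq:psi}
0\prec\Psi_t\preceq t(\Sigma^2+t^2I)^{-1/2},\qquad0\preceq t\Lambda_t\preceq\Sigma(\Sigma^2+t^2I)^{-1/2}.
\end{equation}

\emph{Step 1: a bound on $F_t\Delta^TK_t$.} Let $U_\perp$ complete $U$ to an orthogonal matrix. For every vector $y$, \eqref{eq:psi} and the Schur complement formula give
\begin{align*}
\|F_ty\|^2=\min_x\|\Psi_t(y+Ux)\|^2
&\le t^2\min_x\,(y+Ux)^T(\Sigma^2+t^2I)^{-1}(y+Ux)\\
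&=t^2y^TU_\perp(U_\perp^T\Sigma^2U_\perp+t^2I)^{-1}U_\perp^Ty .
\end{align*}
Since $U_\perp^TR=U_\perp^T\Sigma$, we have $U_\perp^T\Sigma^2U_\perp=U_\perp^T\Omega^2U_\perp$. So $\Sigma$ can be replaced by $\Omega$ in the second minimum, and $x=0$ gives $\|F_ty\|\le\|K_ty\|$.

Now $F_t\Delta^T=F_t(\Delta^T-\Delta)$, and \eqref{eq:alg} gives $K_t(\Delta^T-\Delta)K_t=t(L_t^TK_t-K_tL_t)$. Therefore
\begin{equation}\label{eq:key}
\|F_t\Delta^TK_t\|\le4t,\qquad\|F_t\Delta^TK_t\|_F\le2t\|L_t\|_F .
\end{equation}

\emph{Step 2: an integral identity.} For all $a,b\ge0$,
\[
(a+b)\int_0^\infty\psi_t(a)\,\frac d{dt}\Big(\frac{t^2}{b^2+t^2}\Big)dt=b .
\]
This is immediate if $ab=0$. Otherwise, integration by parts turns the integral into $\frac2\pi\int_0^\infty\frac{ab^2\,dt}{(a^2+t^2)(b^2+t^2)}=\frac b{a+b}$. Applying it entrywise in eigenbases of $\Sigma$ and $\Omega$ gives
\begin{equation}\label{eq:first}
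J\Omega=\int_0^\infty\Psi_t\Xi\,\frac{d(K_t^2)}{dt}\,dt
=\int_0^\infty\big(P_t\Psi_t\Xi-F_t\Delta^T\big)\frac{d(K_t^2)}{dt}\,dt .
\end{equation}
By \eqref{eq:key}, $F_t\Delta^TK_t^2\to0$ as $t\to0$. As $t\to\infty$ it tends to $(I-UU^T)\Delta^T$, which equals $\Delta^T$ because $\Delta U=0$. Hence
\begin{equation}\label{eq:second}
\Delta^T=\int_0^\infty\Big(\dot F_t\Delta^TK_t^2+F_t\Delta^T\frac{d(K_t^2)}{dt}\Big)dt .
\end{equation}
Differentiating the projection gives $\dot P_t=(I-P_t)\Lambda_tP_t+P_t\Lambda_t(I-P_t)$, and so $\dot F_t=(I-2P_t)\Lambda_tF_t$. Adding \eqref{eq:first} and \eqref{eq:second}, we obtain
\begin{equation}\label{eq:identity}
\Omega-\Sigma=\int_0^\infty\Big(P_t\Psi_t\Xi\,\frac{d(K_t^2)}{dt}+(I-2P_t)\Lambda_tF_t\Delta^TK_t^2\Big)dt .
\end{equation}
All these integrands are bounded near $0$ and are $O(t^{-2})$ at infinity.

\emph{Step 3: the first term of \eqref{eq:identity}.} Since $\frac d{dt}K_t^2=2t\Omega^2(\Omega^2+t^2I)^{-2}$, this term equals $HG^T$ with
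\[
G=G_t=B_tQW^T,\qquad H=2P_t\big(t^{-1}\Psi_t\Sigma L_tK_t^2+\Psi_tL_tG_tK_t\big).
\]
The columns of $H$ lie in the range of $U_t$. By \eqref{eq:psi}, $\|\Psi_t\Sigma\|\le t$, so $\|H\|\le8$ and $\|H\|_F\le4\|L_t\|_F$. Thus Lemma~\ref{lem:bil} applies with $h\le4\|L_t\|_F$. By \eqref{eq:Q} and $\|R\|_1\le2$,
\[
\|G_1\|_F^2\le\min\big(d_t(R),\,c,\,4/t^2\big).
\]

\emph{Step 4: the second term.} It equals $GH^T$ with
\[
G=(I-2P_t)\,t\Lambda_t,\qquad H=t^{-1}K_t^2\Delta F_t^T .
\]
By \eqref{eq:psi} and \eqref{eq:Q}, $t\Lambda_t$ is $B_tQ_*$ times a contraction, and $\|t\Lambda_t\|_F^2\le d_t(R_*)$. So $G$ has coefficients of norm at most $3$, with $\|G_1\|_F^2\le9d_t(R_*)$.

For $H$, let $I_0=B_t^TU=\binom{I_c}0$ and $O=(I-QQ^T)I_0$. Since $K_t^2=I-\HM_t(R)=I-B_tQQ^TB_t^T$, we have
\[
K_t^2U=B_tO,\qquad O^TO=U^TK_t^2U .
\]
Thus $H=B_t\,(t^{-1}OU^T\Delta F_t^T)$. The coefficient matrix in parentheses has rank at most $c$, and it has the same nonzero singular values as $t^{-1}K_t\Delta F_t^T$. By \eqref{eq:key}, Lemma~\ref{lem:bil} applies with $h\le2\|L_t\|_F$.

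\emph{Step 5: integration.} In both applications, $\xi_t\|G_1\|_F^2$ is at most a constant times
\[
\nu\big(d_t(R)+d_t(R_*)\big)+(\xi_t-2\nu)_+\big(d_t(R_*)+\min(c,4/t^2)\big).
\]
By \eqref{eq:good2} this has integral at most $C\nu$, and so does $\zeta_t$ by \eqref{eq:good}. With \eqref{eq:L} and \eqref{eq:identity} we get $2|\ell(R)|\le20\pi\gamma e+C\nu/\gamma$. Take $\gamma=1/(20\pi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We have $\nu\le\epsilon/(C_0\kappa)$. For large $C_0$, Lemmas~\ref{lem:lin}, \ref{lem:convex} and \ref{lem:nuclear} give
\begin{equation}\label{eq:final}
\|SR\|_p^p-\|SR_*\|_p^p\ge e/4-\epsilon/8 ,
\end{equation}
where in case (i) we require $e\le1$. If $R$ is $(1+\epsilon/C_0)$-optimal for the sketched problem, then by \eqref{eq:good} the left side is at most $C\epsilon/C_0<\epsilon/8$. Hence $e\le\epsilon$, and $\|R\|_p\le1+\epsilon$.

It remains to exclude $e>1$ in case (i). The segment from $R_*$ to such an $R$ contains a residual with $e=1$. There the left side of \eqref{eq:final} is at least $1/8$. By convexity it is at least $1/8$ at $R$ as well, so $R$ is not $(1+\epsilon/C_0)$-optimal.
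\end{proof}

\section{Proof of the Bounds for $p>2$}\label{sec:large}

This section proves Theorem~\ref{thm:large}. Constants may depend on all the fixed parameters. For the upper bounds, let $U,V$ be orthonormal bases of the ranges of $M,N^T$. Both procedures below are exact when the optimum is zero, so we scale to $\|R_*\|_p=1$. Then $\|R_*\|\le1$ and $\|R_*\|_F^2\le n^{1-2/p}$.

\subsection{Upper Bound for General $p$}

The case $p=\infty$ is trivial. For finite $p$, solve \eqref{eq:sk} with Gaussian sketches of $s=C'n^{1-2/p}$ rows. Consider the ball of residuals $R=R_*+UZV^T$ with $\|Z\|_p\le3$. Each is $[R_*,U]$ times a matrix of bounded norm.

Fix $\delta'>0$ and take $C'$ large. By \eqref{eq:S1}, with probability at least $0.9$ we have $\|R^TS^TSR-R^TR\|\le\delta'$ on the whole ball, together with $\|S[R_*,U]\|\le C$ and $\|SR_*\|_F^2\le Cn^{1-2/p}$. The same argument then applies to $T$ and $(SR)^T$.

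Apply Lemma~\ref{lem:stable} twice, with $\delta'$ small. It shows that $\|SRT^T\|_p^p-\|SR_*T^T\|_p^p$ is within $\epsilon$ of $\|R\|_p^p-1$ on the ball. On the boundary $\|R\|_p\ge2$. By convexity the sketched minimizer lies inside the ball, and there it satisfies $\|R\|_p^p\le1+\epsilon$.

\subsection{Upper Bound for Even $p$}

In bases adapted to $U$ and $V$, a residual is $R=\left(\begin{smallmatrix}Z&A_{12}\\A_{21}&A_{22}\end{smallmatrix}\right)$ with $Z$ free. After a permutation, its symmetric dilation $\hat R$ becomes
\[
\begin{pmatrix}\hat Z&W^T\\W&D\end{pmatrix},\qquad D=\hat A_{22},
\]
where $W$ has at most $c+r$ columns and is formed from $A_{21}$ and $A_{12}^T$. Here $\|W\|,\|D\|\le1$ and $\|D\|_F^2\le2n^{1-2/p}$. Expand $2\|R\|_p^p=\tr\hat R^p$. Each term that contains $\hat Z$ is the trace of a product of copies of $\hat Z$ and of the small matrices $W^TD^jW$ with $0\le j\le p-3$.

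Let $S$ stack $U^T$ and $S_iU_\perp^T$ for $0\le i\le p-3$, where the $S_i$ are independent Gaussian sketches with $s=C'n^{1-3/p}$ rows. Define $T$ in the same way. Put $\Pi_i=\diag(S_i^TS_i,T_i^TT_i)=I+\Gamma_i$. The sketch $SAT^T$ determines $U^TAV$ and the estimates
\[
W^T\Pi_0D\,\Pi_1D\cdots D\,\Pi_jW\quad\text{of}\quad W^TD^jW .
\]
Expand an estimate in the $\Gamma_i$. By repeated use of \eqref{eq:amm}, a term with $h\ge1$ such factors has expected squared Frobenius norm at most
\[
Cs^{-h}n^{(1-2/p)(h-1)}=C(C')^{-h}n^{(h-p+2)/p}\le C/C',
\]
because $h\le p-2$. So for large $C'$, all the estimates have any prescribed constant accuracy with probability at least $0.9$.

The estimate with $j=0$ also gives a number $w$ within a factor $2$ of $\|W\|_F$, with probability at least $0.9$. The decoder minimizes the estimated polynomial over $\|Z\|\le8w/\epsilon$. This ball has bounded radius, so the nonconstant part of the objective is estimated uniformly on it. If the radius is at least $1$, the ball contains the optimum. Otherwise $\|W\|_F<\epsilon/4$, and $Z=0$ has cost at most $\|A_{22}\|_p+\|W\|_F\le1+\epsilon/4$. In both cases the output is $(1+\epsilon)$-optimal.

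\subsection{Lower Bound}

It suffices to treat $c=r=1$, since $M$ and $N$ can be padded with zeros. Take $q=p/2$ if $p$ is even, and any integer $q\ge2$ otherwise. Put $k=2q-3$. We show that for some $\epsilon>0$,
\begin{equation}\label{eq:lb}
s(n,\epsilon)=\Omega\big(n^{(1-2/p)k/(k+1)}\big).
\end{equation}
For even $p$ the exponent is $1-3/p$. For other $p$ it approaches $1-2/p$ as $q$ grows.

\paragraph{A small instance.}
Let $J$ be the $q\times q$ upper bidiagonal matrix of ones. Let $f(x)=\|J-xe_qe_1^T\|_p^p$, omitting the power if $p=\infty$. We claim that $f'(0)\ne0$.

For $p=\infty$, the top singular value of $J$ is simple and has positive singular vectors, which proves the claim. For finite $p$, we have $f'(0)=-p[(J^TJ)^{p/2-1}]_{q1}$. The matrix $J^TJ$ is positive definite and tridiagonal, with unit off-diagonal entries. By polynomial interpolation, the corner entry is the divided difference of order $q-1$ of $u^{p/2-1}$ at the eigenvalues of $J^TJ$. It is nonzero because, by the choice of $q$, the $(q-1)$st derivative of $u^{p/2-1}$ has no positive zero.

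Since $f$ is convex, $\min f<f(0)$, and all $x$ with $f(x)<f(0)$ have the same sign.

\paragraph{Hiding a sign.}
Let $n'=\lfloor n/q\rfloor$ and $\lambda=\delta^{-1}(n')^{1/p-1/2}$, where $\delta>0$ is a small constant. Draw independent $x_0,\dots,x_k\sim\mathcal N(0,I_{n'})$ and a uniform sign $\theta$. Put
\[
u_i=x_{2i-2}/\sqrt{n'}\quad(i<q),\qquad u_q=\theta,\qquad v_1=1,\qquad v_j=x_{2j-3}/\sqrt{n'}\quad(j>1).
\]
Let $A$ be the block matrix with blocks $J_{ij}u_iv_j^T$, padded with zeros to order $n$. To each of its $k$ nonzero $n'\times n'$ blocks, add independent Gaussian noise with standard deviation $1/(\lambda n')$ per entry. Choose $M,N$ so that the scalar core $x$ is subtracted from the scalar block $(q,1)$.

With probability $1-o(1)$, the noise has spectral norm $O(\delta n^{-1/p})$ and $\|A\|_p=O(1)$. Without the noise, the residual has the singular values of $J-\theta xe_qe_1^T$ up to $o(1)$, together with zeros. For finite $p$, Lemma~\ref{lem:stable} therefore gives
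\[
\|A-MxN\|_p^p-\|A\|_p^p=f(\theta x)-f(0)+o(1),
\]
uniformly for bounded $x$. For $p=\infty$ the same holds without the powers and with error $O(\delta)+o(1)$. Every $(1+\epsilon)$-optimal $x$ is bounded. For small $\epsilon$ and $\delta$ it thus satisfies $f(\theta x)<f(0)$, so its sign reveals $\theta$.

Now condition on $S$ and $T$. In each block of coordinates, their rows span a space of dimension at most $s$. By rotation invariance, $SAT^T$ can be computed from the observations in Lemma~\ref{lem:chain}. Take $s$ to be a small constant multiple of $\lambda^{-2k/(k+1)}$. That lemma shows that $\theta$ cannot be found with probability $2/3-o(1)$, and this also rules out every smaller $s$. This proves \eqref{eq:lb}. \qed

\section{Conclusion}

Generalized matrix approximation admits $(1+\epsilon)$ two-sided sketches of size independent of $m$ and $n$, for every $\epsilon$, exactly in the Schatten norms with $1\le p\le2$. For each such norm, solving the sketched problem is optimal among oblivious methods up to a constant factor in the sketch sizes, and it takes input-sparsity time. For $p>2$ we determined the exponent of $n$. The optimal dependence on $c$, $r$ and $\epsilon$ in that range remains open.

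\begin{thebibliography}{99}
\bibitem{BL} S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.
\bibitem{BWZ} C. Boutsidis, D. P. Woodruff and P. Zhong. Optimal principal component analysis in distributed and streaming models. \emph{STOC}, 2016.
\bibitem{CI} J. T. Chi and I. C. F. Ipsen. Multiplicative perturbation bounds for multivariate multiple linear regression in Schatten $p$-norms. arXiv:2007.06099, 2020.
\bibitem{CW} K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. \emph{STOC}, 2013.
\bibitem{CNW} M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
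\bibitem{FT} S. Friedland and A. Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.}, 29, 2007.
\bibitem{KW} P. Kacham and D. P. Woodruff. Reduced-rank regression with operator norm error. \emph{COLT}, 2021.
\bibitem{KL} V. Koltchinskii and K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli}, 23, 2017.
\bibitem{LNW} Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. \emph{SODA}, 2014.
\bibitem{LW16} Y. Li and D. P. Woodruff. On approximating functions of the singular values in a stream. \emph{STOC}, 2016.
\bibitem{LW17} Y. Li and D. P. Woodruff. Embeddings of Schatten norms with applications to data streams. \emph{ICALP}, 2017.
\bibitem{LW20} Y. Li and D. P. Woodruff. Input-sparsity low rank approximation in Schatten norm. \emph{ICML}, 2020.
\bibitem{PW} M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{JMLR}, 17, 2016.
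\bibitem{SR} K. C. Sou and A. Rantzer. On a generalized matrix approximation problem in the spectral norm. \emph{Linear Algebra Appl.}, 436, 2012.
\bibitem{WLL} R. T. Wang, C.-K. Li and L.-H. Lim. Generalized matrix nearness problems II. arXiv:2605.30181, 2026.
\bibitem{WZZ} S. Wang, Z. Zhang and T. Zhang. Towards more efficient SPSD matrix approximation and CUR matrix decomposition. \emph{JMLR}, 17, 2016.
\bibitem{W} D. P. Woodruff. Sketching as a tool for numerical linear algebra. \emph{Found. Trends Theor. Comput. Sci.}, 10, 2014.
\bibitem{YWZZ} H. Ye, S. Wang, Z. Zhang and T. Zhang. Fast generalized matrix regression with applications in machine learning. arXiv:1912.12008, 2019.
\bibitem{YYZ} H. Ye, Q. Ye and Z. Zhang. Tighter bound of sketched generalized matrix approximation. arXiv:1609.02258, 2016.
\end{thebibliography}

\appendix
\section{Important Lemmas}

\begin{lemma}\label{lem:stable}
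Fix $2<p<\infty$ and $k,\rho,\delta>0$. There is a $\delta'>0$, independent of the dimension, with the following property. Let $K_0,K_1,K_0',K_1'$ be positive semidefinite with spectral norm at most $\rho$. Suppose that $K_1-K_0$ and $K_1'-K_0'$ have rank at most $k$, and that $\|K_i-K_i'\|\le\delta'$ for $i=0,1$. Then
\[
\big|\tr\big(K_1^{p/2}-K_0^{p/2}\big)-\tr\big((K_1')^{p/2}-(K_0')^{p/2}\big)\big|\le\delta .
\]
\end{lemma}
\begin{proof}
With $K_u=(1-u)K_0+uK_1$, the first trace is $\frac p2\int_0^1\tr\big(K_u^{p/2-1}(K_1-K_0)\big)du$, and likewise for the second. The increments $K_1-K_0$ and $K_1'-K_0'$ have nuclear norm at most $k\rho$, and they differ by at most $4k\delta'$ in nuclear norm. The function $x^{p/2-1}$ is a uniform limit of polynomials on $[0,\rho]$. Hence $\|K_u^{p/2-1}-(K_u')^{p/2-1}\|\to0$ as $\delta'\to0$, uniformly in $u$ and in the dimension.
\end{proof}

\begin{lemma}\label{lem:chain}
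Fix $k\ge1$. Let $x_0,\dots,x_k\in\RB^s$ and $G_1,\dots,G_k\in\RB^{s\times s}$ be standard Gaussian, and let $\theta$ be a uniform sign, all independent. An observer sees
\[
x_0,\qquad\theta x_k,\qquad Y_i=\lambda x_{i-1}x_i^T+G_i\quad(1\le i\le k).
\]
There is a $c_k>0$ such that, if $s^{k+1}\lambda^{2k}\le c_k$ and $s$ is large, no test finds $\theta$ with probability above $0.6$.
\end{lemma}
\begin{proof}
We use the logarithmic Sobolev and transport inequalities \cite{BL}. If a probability measure $\pi$ has density proportional to $e^{-H}$ on a convex set and $\nabla^2H\succeq I/2$, they state that
\[
\tfrac14W_2(\pi',\pi)^2\le\mathrm{KL}(\pi'\,\|\,\pi)\le\EB_{\pi'}\big\|\nabla\log(d\pi'/d\pi)\big\|^2,
\]
where $W_2$ is the quadratic Wasserstein distance.

Put $z=\lambda\sqrt s$, which tends to $0$ as $s\to\infty$. Condition each $x_i$ on $\|x_i\|\le2\sqrt s$. This changes the model by $o(1)$ in total variation. With probability $1-o(1)$, all $\|Y_i\|\le4\sqrt s$. Fix such $Y_1,\dots,Y_k$. The posterior density of $(x_0,\dots,x_k)$ on the product of balls is proportional to $e^{-H}$, where
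\[
H=\frac12\sum_{i=0}^k\|x_i\|^2-\lambda\sum_{i=1}^kx_{i-1}^TY_ix_i+\frac{\lambda^2}2\sum_{i=1}^k\|x_{i-1}\|^2\|x_i\|^2 .
\]
This law is a Markov chain and is invariant under a global sign change. Also $\nabla^2H\succeq(1-Cz)I\succeq I/2$.

Let $\pi_a$ be the law of $(x_i,\dots,x_k)$ given $x_{i-1}=a$. The gradient of $\log(d\pi_a/d\pi_b)$ has norm at most $Cz\|a-b\|$. So both $\mathrm{KL}(\pi_a\|\pi_b)$ and $W_2(\pi_a,\pi_b)^2$ are at most $Cz^2\|a-b\|^2$. The same bounds hold for the marginals of $x_i$.

Start two copies of the chain at $x_0=a$ and $x_0=-a$, and couple their first $k-1$ steps using the $W_2$ bound. The mean squared distance at $x_{k-1}$ is then at most $Cz^{2k-2}s$. By joint convexity of KL divergence, the two laws of $x_k$ have divergence at most $Cz^{2k}s\le Cc_k$. By sign symmetry, these are the conditional laws of the observation $\theta x_k$ for $\theta=1$ and $\theta=-1$, given $x_0=a$ and $Y_1,\dots,Y_k$. The conditioning variables are independent of $\theta$, so Pinsker's inequality finishes the proof.
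\end{proof}

\end{document}
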